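# Exact Regret for Online Learning with Improving Proxies: Jointly Evolving Evaluators and a Sharp Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap evaluator that improves with use can replace trusted feedback, but improving it consumes budget. The existing guarantee for this trade-off concerns a threshold rule, requires each arm to have its own proxy, and is known to be tight only on one two-arm family. We determine the optimal cost-weighted regret, including its leading constant, against the worst mismatch that a given certificate allows. The certificate may depend on the whole query history, which covers shared evaluators, drift in global time, and training on trusted labels. The answer is the value $V$ of a deterministic scheduling problem. With budget $\Lambda$, a policy that does not know the gaps has expected regret at most $V+O((\log\Lambda)^{2/3})$, uniformly over certificates. We prove a lower bound of $V-O(\sqrt{\log\Lambda\,\log\log\Lambda})$ and show that the exponent $2/3$ cannot be reduced. Both lower bounds also hold in the original arm-local model, where $V$ has a closed form.

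## 1 Introduction

Choosing among models or policies requires evaluations, and those that can be trusted are usually expensive. A *low-fidelity* evaluator gives cheap but biased feedback about the *high-fidelity* target. If this evaluator learns as it is used, each cheap query buys both an observation and a better evaluator. The learner must decide how much of this improvement to pay for.

An LLM judge refined on its own outputs is one example. Typically a single judge scores every candidate, so refining it on one candidate changes its error on the others. It may also be tuned on the trusted labels collected along the way. A learner can then improve the judge while evaluating its best candidate, and later use the improved judge to rule out the rest.

Anonymous (2026) formalizes improving proxies as a two-fidelity bandit with a known mismatch certificate, and analyzes a threshold policy called TACC (see also Lu et al., 2026). We call that work the *source paper*. Its main result, Theorem 5.3, shows that a short low-fidelity continuation removes the logarithmic high-fidelity cost of certain arms. The theorem depends on a threshold and a stability assumption, and it excludes all coupling between arms. It is matched by a lower bound, within a factor of 176, on one two-arm family.

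Two difficulties stand in the way of an exact answer. First, the price of information changes with the learner's actions, and a learner waiting for a better proxy must meanwhile guard against playing the wrong arm. Second, an investment in a proxy may pay off only when it is complete, so the learner must commit while the gaps are still uncertain. The first effect shapes the leading term of the regret, and the second determines the remainder.

**Contributions.**

1. **Jointly evolving proxies.** We allow the mismatch and its certificate to depend on all earlier queries (Section 3).
2. **A policy with the exact constant.** *Planned Continuation with Optimism* (PCO) has regret at most $V+O((\log\Lambda)^{2/3})$, with no stability assumption. We compute $V$ for arm-local and for shared proxies (Sections 4 and 5).
3. **A direct improvement of the TACC bound.** With planning switched off, the same policy satisfies a high-probability bound that is no larger than the TACC bound, arm by arm and at every budget (Section 5).
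4. **Optimality of both terms.** Neither the leading term $V$ nor the order of the remainder can be improved, even in the model of the source paper (Section 5).

## 2 Related Work

**Multi-fidelity and evolving bandits.** Kandasamy et al. (2016) introduced cost-weighted regret with fixed bias bounds, and Wang et al. (2023) study a different regret in that model. Poiani et al. (2024) obtain the exact asymptotic cost of best-arm identification, again with static fidelities. The source paper is the closest work. We borrow its averaged certificate, its basic confidence bounds, and its idea of hiding a gap behind admissible mismatch. Genalti et al. (2024) couple arms through a graph, but there the rewards themselves evolve.

**Exact constants and timed information.** Our program is a time-dependent relative of that of Graves & Lai (1997). Estimating an instance and then solving such a program is a standard design (Lattimore & Szepesvári, 2017; Combes et al., 2017), and our change of measure follows Lai & Robbins (1985). Degenne et al. (2018) and Gur & Momeni (2019) show that the value of free side observations depends on when they arrive. Our information deficit is the analogue of their complexity terms for biased observations that the learner schedules and pays for. Choosing linear weights from a least favourable pair of convex hypotheses is classical (Donoho, 1994; Goldenshluger et al., 2015).

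## 3 Problem Setup

There are $K\ge2$ arms with high-fidelity means $\mu_k$ and a unique best arm $k^\star$. Write $\mu^\star=\mu_{k^\star}$ and $\Delta_k=\mu^\star-\mu_k$. An action is a pair in $[K]\times\{L,H\}$, and the two fidelities cost $0<\lambda_L<\lambda_H$. For a budget $\Lambda$, put
$$T=\lceil\Lambda/\lambda_L\rceil,\qquad \ell=\log T,\qquad \rho=\sqrt{\ell\log\ell}.$$

A *history* $\sigma$ is a finite sequence of actions, and $\sigma_{\le t}$ is its prefix of length $t$. Let $N_k^L(\sigma)$ and $N_k^H(\sigma)$ count the queries of arm $k$ at each fidelity. Set $N_k=N_k^L+N_k^H$ and $W_k=\lambda_LN_k^L+\lambda_HN_k^H$. If $\sigma$ is the history played within the budget, the cost-weighted regret is
$$R(\Lambda)=\sum_k\Delta_kW_k(\sigma).\tag{1}$$

A query $(k,H)$ has mean $\mu_k$. A query $(k,L)$ that extends the history to $\sigma$ has mean $\mu_k+e(\sigma)$, where the *mismatch function* $e$ is unknown. Noise is conditionally centered and 1-sub-Gaussian. An instance is *Gaussian* if its noises are independent standard normals.

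The learner knows a function $B$, with values in $[0,\infty)$, on histories that end in a low-fidelity query. Given a history and an arm, write $e_i$ and $B_i$ for the values of $e$ and $B$ at that arm's $i$-th low-fidelity query. Each arm is declared either *averaged*, with windows $J_i=\{1,\dots,i\}$, or *pointwise*, with windows $J_i=\{i\}$. Let $\operatorname{avg}_Jx=|J|^{-1}\sum_{j\in J}x_j$.

**Assumption 3.1 (History-dependent certificate).** *Along every history and for every arm,*
$$|\operatorname{avg}_{J_i}e|\le B_i\quad\text{for all } i.\tag{2}$$
*Moreover, inserting a high-fidelity query before the last action of $\sigma$ does not increase $B(\sigma)$.*

No monotonicity in low-fidelity queries is required. Training on one arm may help or harm the proxy of another.

**Remark 3.2 (Relation to the arm-local model).** In the source paper, $e_i$ depends only on the arm $k$ and on $i$, and
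$$\sum_{i\le n}|e_i|\le U_k(n)\quad\text{for all } n,\tag{3}$$
with $U_k$ known and nondecreasing. This implies Assumption 3.1 with averaged arms and $B_n=B_k(n):=\sup_{s\ge n}U_k(s)/s$. We call this case the *arm-local model*.

## 4 Algorithm

PCO estimates the gaps, computes a schedule of queries, and advances that schedule whenever the estimated best arm has the largest optimistic index. An optional initial *sweep* $\pi_N$, which repeats $(1,L),\dots,(K,L)$ a total of $N$ times, lets it profit from favourable mismatch.

### 4.1 Information and planning

Fix an arm $k$, a history $\sigma$ and a gap $g>0$. Let $w_k(\sigma,g)$ be the vector of least Euclidean norm in $\mathbb R^{N_k^L(\sigma)}$ that satisfies
$$\operatorname{avg}_{J_i}w\ge g-2B_i\quad\text{for all } i.\tag{4}$$
It is the smallest trace that a shift of $g$ in the target must leave in the proxy's means. Define the *information* and, for histories of length $T$, the *deficit*:
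$$I_k(\sigma,g)=\tfrac12\|w_k(\sigma,g)\|^2+\tfrac12g^2N_k^H(\sigma),\qquad D_k(\sigma,g)=\max_{1\le t\le T}\big(\log t-I_k(\sigma_{\le t},g)\big)_+ .$$
A learner needs information $\log t$ by round $t$, and high-fidelity queries repair a shortfall at regret $2\lambda_H/g$ per unit. For a gap vector $g$ and a set $S$ of arms with $g_k>0$, we therefore set
$$F(\sigma;g,S)=\sum_kg_kW_k(\sigma)+\sum_{k\in S}\frac{2\lambda_H}{g_k}D_k(\sigma,g_k).\tag{5}$$

### 4.2 Confidence bounds

Let $\ell_\delta=2\log(4KT/\delta)$ and $G(n)=\sqrt{\ell_\delta/n}$. Each arm has three upper bounds. None uses the pilot observations of Step 1 below, and each is $+\infty$ when undefined.

The first is $\mathrm{UCB}^H_k=\hat\mu_k^H+G(n)$, computed from the arm's $n$ high-fidelity observations. The second uses the empirical means $\hat\mu_k^L(n)$ of its first $n$ sweep observations:
$$\mathrm{UCB}^L_k=\min_{1\le n\le N}\big\{\hat\mu_k^L(n)+\bar B_k(n)+G(n)\big\}.$$
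Here $\bar B_k(n)$ is $B_n$ for an averaged arm and $(B_1+\dots+B_n)/n$ for a pointwise arm, evaluated along $\pi_N$.

The third pools both fidelities. Suppose that in round $r$ of Step 4 the plan $\hat\sigma$ has been executed up to position $t$. Let $Y$ list the arm's observations. Let $a$ give the weights $w_k(\hat\sigma_{\le t},g_k)$ to the low-fidelity ones and the weight $g_k$ to each high-fidelity one. With $\kappa=K+8\log\ell$ and $x_r=\log r+\kappa$, put
$$\mathrm{UCB}^P_k=\frac{g_k}2+\frac{\langle a,Y\rangle-\frac12\|a\|^2+\|a\|\sqrt{2x_r}}{\|a\|_1}.\tag{6}$$
This bound is defined only when $k$ is in the set $\hat S$ of Step 3, $a\ne0$, and $a$ has at most $\ell^2$ entries.

### 4.3 Arm and fidelity selection

**Algorithm 1: PCO.** The inputs are the budget, the costs, the certificate, and parameters $N,m,\delta$. The run stops when the next query is unaffordable. Ties are broken by a fixed rule.

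1. **Pilot.** Query each arm $m$ times at high fidelity, obtaining means $\tilde\mu_k$. Let the *leader* $\hat k$ maximize $\tilde\mu_k$. Set $g_{\hat k}=0$. For $k\ne\hat k$, let $g_k$ be $\tilde\mu_{\hat k}-\tilde\mu_k$ clipped to $[1/\ell,\ell]$.
2. **Sweep.** Execute $\pi_N$.
3. **Plan.** Set $\hat S=\{k\ne\hat k:\mathrm{UCB}_k^L\ge\tilde\mu_{\hat k}-\ell^{-1/4}\}$. Let $\hat\sigma$ minimize $F(\cdot\,;g,\hat S)$ over histories of length $T$ that begin with $\pi_N$. Set $t=KN$.
4. **Play.** In rounds $r=1,2,\dots$, select an arm maximizing the index $\min\{\mathrm{UCB}^H_k,\mathrm{UCB}^L_k,\mathrm{UCB}^P_k\}$ and query it at high fidelity. If it is the leader, also execute action $t+1$ of $\hat\sigma$ and increase $t$ by one.

When $m=0$, Steps 1 and 3 are omitted, and there is no leader, plan or pooled bound.

## 5 Theoretical Results

Fix $K$, the two costs, a number $c_0>0$, and an interval $[\underline\Delta,\overline\Delta]\subset(0,\infty)$ containing the nonzero gaps. The positive constants $C,c$, and those in $O(\cdot)$, depend only on these quantities. Except for Proposition 5.4, all statements are for $\ell$ above a threshold with the same dependence.

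In particular, **no constant depends on the certificate or the mismatch**, and both may vary with $\Lambda$. This matters because continuation is of interest when improving the proxy takes of order $\log\Lambda$ queries or more.

Define
$$V_N(S)=\min\{F(\sigma;\Delta,S):|\sigma|=T,\ \sigma\text{ begins with }\pi_N\},\qquad V=V_0([K]\setminus\{k^\star\}).$$
Following $\pi_N$ with queries of $k^\star$ shows that
$$V_N(S)\le\lambda_LN\sum_k\Delta_k+\sum_{k\in S}\frac{2\lambda_H\ell}{\Delta_k}.\tag{7}$$
Let $\bar\mu_k^L(n)$ be the average of the means of arm $k$'s first $n$ sweep queries, and let $\Delta_k^L(n)=\mu^\star-\bar\mu_k^L(n)-\bar B_k(n)$. The arms that the sweep may fail to rule out are
$$\mathcal S_N=\{k\ne k^\star:\Delta_k^L(n)\le2G(n)\text{ for all }1\le n\le N\}.$$

**Theorem 5.1 (Regret of PCO).** *Suppose Assumption 3.1 holds. With $m=\lceil\ell^{2/3}\rceil$, $\delta=1/T$ and any $0\le N\le c_0\ell$,*
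$$\mathbb E R(\Lambda)\le V_N(\mathcal S_N)+C\ell^{2/3}.$$
*In particular, $N=0$ gives $\mathbb ER(\Lambda)\le V+C\ell^{2/3}$ for every admissible mismatch function.*

The value $V$ is explicit in the two principal cases. We use the conventions $\min\emptyset=\infty$ and $1/0=\infty$.

**Corollary 5.2 (Arm-local proxies).** *In the arm-local model, let $n_k=\min\{n\ge1:n(\Delta_k-2B_k(n))_+^2\ge2\ell\}$. Then $V=V_{\rm loc}+O(\log\ell)$, where*
$$V_{\rm loc}=\sum_{k\ne k^\star}\min\Big\{\frac{2\lambda_H\ell}{\Delta_k},\ \lambda_L\Delta_kn_k\Big\}.$$
*Hence PCO with $N=0$ has expected regret at most $V_{\rm loc}+C\ell^{2/3}$.*

**Corollary 5.3 (A shared evaluator).** *Suppose all arms are pointwise and $B(\sigma)=b_k(s)$ whenever $\sigma$ ends in $(k,L)$. Here $b_k$ is nonincreasing, and $s$ counts either all low-fidelity queries in $\sigma$ or all queries in $\sigma$. Then*
$$V=\sum_{k\ne k^\star}2\Delta_k\sum_{t=1}^T\frac1t\min\Big\{\frac{\lambda_H}{\Delta_k^2},\ \frac{\lambda_L}{(\Delta_k-2b_k(t))_+^2}\Big\}+O(1).$$

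For example, suppose an evaluator is useless for $T^\alpha$ queries and exact afterwards, with $0<\alpha<1$. If it is shared, arm $k$ costs $2(\alpha\lambda_H+(1-\alpha)\lambda_L)\ell/\Delta_k+O(1)$. If each arm must train its own copy, the proxy is not worth training at all.

Without planning, we obtain a bound of the same form as that of the source paper.

**Proposition 5.4 (Finite-budget bound).** *Suppose Assumption 3.1 holds and $m=0$. For every $\Lambda$, $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\Lambda)\le\lambda_LN\sum_k\Delta_k+\lambda_H\sum_{k\in\mathcal S_N}\Delta_k\Big(1+\frac{4\ell_\delta}{\Delta_k^2}\Big).$$

**Remark 5.5 (Comparison with TACC).** TACC has a threshold $\gamma$, a switching count $N_\gamma=\lfloor\ell_\delta/\gamma^2\rfloor+1$, and a continuation cap $S_0\le\lambda_H/\lambda_L$. Let $\tau_k$ be the first $n$ with $\Delta_k^L(n)\ge2\gamma$. Theorem 5.3 of the source paper charges a suboptimal arm

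- $\Delta_k[\lambda_L(N_\gamma+1)+\lambda_H]$ in all cases;
- a further $\lambda_LS_0\Delta_k$ if $\tau_k>N_\gamma$;
- a further $\lambda_H\Delta_k\lceil4\ell_\delta/\Delta_k^2\rceil$ on a set containing $\mathcal B=\{k:\tau_k>N_\gamma+S_0\}$.

Take $N=N_\gamma+S_0$. That theorem's stability assumption gives $\Delta_k^L(N)\ge2\gamma>2G(N)$ outside $\mathcal B$, so $\mathcal S_N\subseteq\mathcal B$. Since $\lambda_LS_0\le\lambda_H$, Proposition 5.4 charges no arm more than the TACC bound does. It also removes the high-fidelity term for every arm outside $\mathcal B$. For fixed $\gamma$ and $\delta=1/T$, even the crude estimate (7) in Theorem 5.1 divides the remaining high-fidelity term by eight.

The gain from $N=0$ can be arbitrarily large. Take exact proxies and two suboptimal arms with gaps $\Delta<1$ and $1$. The TACC bound is at least $8\lambda_H\ell/\Delta$ if $2\gamma>\Delta$, and at least $8\lambda_L\ell/\Delta^2$ otherwise. In contrast, $V_{\rm loc}\le4\lambda_L\ell/\Delta+O(1)$.

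**Lower bounds.** Call a policy *reliable* for a class of instances if two conditions hold. It always spends between $\Lambda-\lambda_H$ and $\Lambda$. Its expected regret is at most $e^{\sqrt\ell}$ on every Gaussian instance of the class whose nonzero gaps lie in $[1/\ell,\ell]$. This is a finite-budget counterpart of consistency. The policy of Theorem 5.1 is reliable (Lemma A.2).

**Theorem 5.6 (The leading term is optimal).** *Fix the high-fidelity means.*

*(a) For every certificate as in Assumption 3.1, there is an admissible Gaussian instance with these means on which every reliable policy has $\mathbb ER(\Lambda)\ge V-C\rho$.*

*(b) In the arm-local model, suppose each $U_k(n)/n$ is nonincreasing. There is a Gaussian instance with these means, satisfying (3), on which every policy reliable for the class (3) has $\mathbb ER(\Lambda)\ge V_{\rm loc}-C\rho$.*

Thus $V$ is the optimal regret against the worst admissible mismatch, for every gap vector and certificate, up to $O(\ell^{2/3})$. A policy that does not know the gaps cannot avoid this remainder.

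**Theorem 5.7 (The remainder is optimal).** *Let $K=2$ and $q=\lambda_H/\lambda_L$. Consider the arm-local model with $U_1\equiv0$ and $U_2\equiv(q-\sqrt q)\ell$. There are two Gaussian instances satisfying (3), with gaps in $[1/2,2]$, such that every policy reliable for the class (3) has*
$$\mathbb ER(\Lambda)\ge V_{\rm loc}+c\,\ell^{2/3}$$
*on at least one of them, where $V_{\rm loc}$ is that instance's value.*

## 6 Conclusion

For proxies that evolve with the whole query history, a deterministic scheduling problem gives the optimal regret up to a remainder of order $(\log\Lambda)^{2/3}$, and this order is sharp uniformly over certificates. The optimality concerns the worst admissible mismatch; a sweep exploits favourable mismatch at an additional cost. Our results are theoretical, and the constants in the remainder have not been optimized. For a general certificate the plan is found by finite search, and we make no claim of computational efficiency. Efficient planning for structured couplings remains open.

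## A Upper-Bound Proofs

### A.1 Properties of the weights

**Lemma A.1.** *Let $w=w_k(\sigma,g)$.*

*(a) The entries of $w$ lie in $[0,g]$. They are nonincreasing for an averaged arm, and $w_i=(g-2B_i)_+$ for a pointwise arm.*

*(b) Every vector $e$ satisfying (2) has $|\langle w,e\rangle|\le\frac12(g\|w\|_1-\|w\|^2)$.*

*(c) $I_k(\sigma_{\le t},g)$ is nondecreasing in $t$. For $g'\ge g$,*
$$0\le I_k(\sigma,g')-I_k(\sigma,g)\le\tfrac12N_k(\sigma)(g'^2-g^2).$$

*Proof.* The constraints (4) are linear and feasible. The KKT conditions give $w=\sum_i\alpha_i\mathbf 1_{J_i}/|J_i|$, where $\alpha_i\ge0$ and $\alpha_i>0$ only if constraint $i$ is tight. For an averaged arm, $w$ is therefore nonnegative and nonincreasing. If $i$ is the first index with $\alpha_i>0$, then $w_1=\dots=w_i=g-2B_i\le g$. The pointwise case is immediate. This proves (a).

The same representation gives $\|w\|_1=\sum_i\alpha_i$, $\|w\|^2=\sum_i\alpha_i(g-2B_i)$ and $|\langle w,e\rangle|\le\sum_i\alpha_iB_i$. These imply (b).

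For (c), a feasible vector stays feasible when restricted to a prefix or when $g$ decreases. Also $w+(g'-g)\mathbf 1$ is feasible for $g'$, and by (a) each squared entry increases by at most $g'^2-g^2$. ∎

### A.2 Proof of Proposition 5.4

We use the following consequence of the exponential supermartingale. Suppose a vector $a$ assigns weights to an arm's first few observations at each fidelity, and is fixed before they are drawn. If $\xi$ lists their noises, then
$$\Pr\big(\text{all are drawn and }\langle a,\xi\rangle>\|a\|\sqrt{2x}\big)\le e^{-x}.\tag{8}$$
The same holds for $-a$.

Let $\mathcal E$ be the event that, for every arm, fidelity and $n\le T$, the average of the first $n$ post-pilot noises, if drawn, is at most $G(n)$ in absolute value. By (8), $\Pr(\mathcal E)\ge1-\delta$. By Assumption 3.1, $|\bar\mu_k^L(n)-\mu_k|\le\bar B_k(n)$. Hence, for any $m$, the following hold on $\mathcal E$.

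- Both $\mathrm{UCB}_k^H$ and $\mathrm{UCB}_k^L$ are at least $\mu_k$.
- Every suboptimal $k\notin\mathcal S_N$ has $\mathrm{UCB}_k^L<\mu^\star$.
- A suboptimal arm is selected at most $1+4\ell_\delta/\Delta_k^2$ times in rounds where the index of $k^\star$ is at least $\mu^\star$. Indeed, such a selection after $n\ge1$ high-fidelity observations requires $2G(n)\ge\Delta_k$.

When $m=0$, the first fact shows that the index of $k^\star$ is always at least $\mu^\star$. Adding the regret of the sweep proves the proposition. ∎

### A.3 The pooled bound

From now on the parameters are those of Theorem 5.1. The actual history is a prefix of $\hat\sigma$ with high-fidelity queries inserted. By Assumption 3.1, the actual mismatches therefore satisfy (2) with the values $B_i$ computed along $\hat\sigma$. Entries of $a$ equal to $g_k$ contribute nothing to $g_k\|a\|_1-\|a\|^2$. So Lemma A.1(b) and (6) give
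$$0\le\|a\|_1(\mathrm{UCB}_k^P-\mu_k)-\langle a,\xi\rangle-\|a\|\sqrt{2x_r}\le g_k\|a\|_1-\|a\|^2.\tag{9}$$

Condition on the pilot. An arm's vector $a$ is then determined by $\hat S$ and its two sample counts, which leaves at most $2^K\ell^4$ possibilities. Applying (8) to each of them gives, for each arm and sign,
$$\Pr\big(\pm\langle a,\xi\rangle>\|a\|\sqrt{2x}\text{ in some round where (6) is defined}\big)\le2^K\ell^4e^{-x}.\tag{10}$$

**Lemma A.2 (Rare events).** *Suppose only that the nonzero gaps lie in $[1/\ell,\ell]$, and let $\Delta_{\max}$ be the largest. For every event $A$,*
$$\mathbb E[R(\Lambda)\mathbf 1_A]\le C\Delta_{\max}\big(1+\ell^3\Pr(A)\big).$$
*In particular, $\mathbb ER(\Lambda)\le C\ell^4$ and PCO is reliable.*

*Proof.* Let $Z$ count the rounds with $\mathrm{UCB}^P_{k^\star}<\mu^\star$. By (9) and (10) with $x=x_r$, we have $\mathbb EZ\le\sum_{r\le T}\ell^{-4}/r\le1$. On $\mathcal E$, Section A.2 shows that suboptimal arms are selected in at most $Z+C\ell^3$ rounds.

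If the leader is suboptimal, this also bounds the number of planned actions executed after the sweep. If the leader is optimal, compare $\hat\sigma$ with $\pi_N$ followed by queries of the leader. This gives $F(\hat\sigma;g,\hat S)\le C\ell^2$. Since $g_k\ge1/\ell$ for $k\neq\hat k$, the plan has at most $C\ell^3$ actions on suboptimal arms.

In both cases $R(\Lambda)\le\lambda_H\Delta_{\max}(2Z+C\ell^3)$ on $\mathcal E$. The complement has probability at most $1/T$, and always $R(\Lambda)\le\lambda_LT\Delta_{\max}$. Finally, PCO stops only at an unaffordable query, so it spends at least $\Lambda-\lambda_H$. ∎

### A.4 Proof of Theorem 5.1

Let $\varepsilon=\max_k|\tilde\mu_k-\mu_k|$, so that $\mathbb E\varepsilon\le Cm^{-1/2}\le C\ell^{-1/3}$. Let $\mathcal G$ be the intersection of $\mathcal E$ with the following events:

- $\varepsilon\le\ell^{-1/4}$;
- for each arm and $n\le N$, the average of its first $n$ sweep noises is at most $\sqrt{2\kappa/n}$;
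- $\langle a,\xi\rangle\le\|a\|\sqrt{2\kappa}$ whenever (6) is defined.

By (8) and (10),
$$\Pr(\mathcal G^c)\le T^{-1}+2Ke^{-\ell^{1/6}/2}+KNe^{-\kappa}+K\ell^{-4}\le C\ell^{-3}.$$
By Lemma A.2, $\mathcal G^c$ contributes $O(1)$ to the expected regret. We now work on $\mathcal G$.

**Step 1: counts.** We have $\hat k=k^\star$ and $|g_k-\Delta_k|\le2\varepsilon$. The leader has no pooled bound, so its index is always at least $\mu^\star$. Each suboptimal arm is therefore selected at most $C\ell$ times. The comparison behind (7) gives $F(\hat\sigma;g,\hat S)\le C\ell$, so the plan has at most $C\ell$ actions on suboptimal arms. Thus each vector $a$ has at most $C\ell\le\ell^2$ entries.

**Step 2: the set $\hat S$.** The threshold defining $\hat S$ lies in $[\mu^\star-2\ell^{-1/4},\mu^\star]$. A suboptimal arm outside $\hat S$ has index below $\mu^\star$ and is never selected. If $k\notin\mathcal S_N$ is suboptimal, then for some $n\le N$,
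$$\mathrm{UCB}_k^L<\mu^\star-G(n)+\sqrt{2\kappa/n}\le\mu^\star-\tfrac12G(N)\le\mu^\star-c_0^{-1/2}.$$
Hence $\hat S\subseteq\mathcal S_N$.

**Step 3: optimism pays only for the deficit.** Suppose $k\in\hat S$ is selected in round $r$, at plan position $t$, after $j\ge1$ earlier selections. Then
$$\tfrac12\|a\|^2=I_k(\hat\sigma_{\le t},g_k)+\tfrac12g_k^2j.$$
Selection implies $\mathrm{UCB}^P_k\ge\mu^\star$. Substitute this in the right inequality of (9), divide by $\|a\|$, and use $\|a\|_1\le C\sqrt\ell\,\|a\|$. This gives
$$\|a\|\le\sqrt{2x_r}+\sqrt{2\kappa}+C\varepsilon\sqrt\ell,\qquad\text{so}\qquad\tfrac12\|a\|^2\le\log r+C(\rho+\varepsilon\ell).$$
Each earlier round either advanced the plan or selected a suboptimal arm. Thus $r\le t+C\ell$ and $\log r\le\log\max\{t,1\}+C\log\ell$. It follows that
$$\tfrac12g_k^2j\le D_k(\hat\sigma,g_k)+C(\rho+\varepsilon\ell).$$
Add the regret of the pilot, the plan and these selections. By Step 1 and $D_k\le\ell$, replacing $\Delta_k$ with $g_k$ changes the total by at most $C\varepsilon\ell$. Therefore
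$$R(\Lambda)\le F(\hat\sigma;g,\hat S)+C(m+\rho+\varepsilon\ell).$$

**Step 4: comparison with the best plan.** Let $\sigma^\circ$ attain $V_N(\mathcal S_N)$. By (7), it has at most $C\ell$ actions on suboptimal arms. The optimality of $\hat\sigma$, Step 2 and Lemma A.1(c) give
$$F(\hat\sigma;g,\hat S)\le F(\sigma^\circ;g,\mathcal S_N)\le V_N(\mathcal S_N)+C\varepsilon\ell.$$
Taking expectations completes the proof, since $m+\rho+\ell\,\mathbb E\varepsilon\le C\ell^{2/3}$. ∎

## B Lower-Bound Constructions and Proofs

Throughout, $\sigma$ is the realized history, padded to length $T$ with $(k^\star,L)$. Put $n_0=\lceil4K\lambda_H\ell/(\lambda_L\underline\Delta^2)\rceil$. If a suboptimal arm is queried more than $n_0$ times, the regret exceeds both $V$ and $V_{\rm loc}$ by at least $c\ell$. The pathwise lower bounds on regret below are then immediate, so in proving them we assume this does not happen.

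### B.1 A simultaneous change of measure

The hardest alternative depends on the history the policy chooses, so we treat many alternatives at once.

Fix a Gaussian instance $\nu$ and a suboptimal arm $k$, and put $\Delta'=\Delta_k+1/\ell$. An *alternative* is a Gaussian instance of the class that differs from $\nu$ only in arm $k$ and raises $\mu_k$ by $\Delta'$. Along a history, its *shift* $d$ lists the amounts by which it raises the means of the low-fidelity queries of $k$.

Let $\mathcal A$ be a family of alternatives. A member is *usable* at a history if its shift there is nonincreasing with entries in $[0,\Delta']$. If $\mathcal A$ has just one member, and its shift entries always lie in $[0,\Delta']$, we call it usable at every history.

**Lemma B.1.** *Suppose $\log|\mathcal A|=O(\rho)$ and the policy is reliable. With $\nu$-probability at least $1-C/\ell$, for every $t\le T$ with $N_k(\sigma_{\le t})\le n_0$ and every member usable at $\sigma_{\le t}$, the corresponding shift satisfies*
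$$\tfrac12\|d\|^2+\tfrac12\Delta_k^2N_k^H(\sigma_{\le t})\ge\log t-C\rho.\tag{11}$$

*Proof.* Usability passes to prefixes, and the left side of (11) is nondecreasing in $t$. It therefore suffices to treat powers of two. Fix such a $t$ and $\nu'\in\mathcal A$. Let $\mathcal L$ be the log-likelihood ratio of $\nu$ to $\nu'$ on the first $t$ queries, or on the whole run if it is shorter. Define
$$E=\{N_k(\sigma_{\le t})\le n_0,\ \mathcal L\le\log t-C_1\rho\}.$$
Changing measure gives $P_\nu(E)\le te^{-C_1\rho}P_{\nu'}(E)$.

These queries cost at least $\min\{\lambda_Lt,\Lambda-\lambda_H\}\ge\lambda_Lt-2\lambda_H$. Suppose $\lambda_Lt\ge2\lambda_H(n_0+2)$. Then on $E$ at least $\lambda_Lt/2$ is spent on arms other than $k$, whose gaps under $\nu'$ are at least $1/\ell$. Reliability and Markov's inequality give $tP_{\nu'}(E)\le C\ell e^{\sqrt\ell}$. For smaller $t$ the same bound holds because $t\le C\ell$. Choose the constant $C_1$ large and sum over $t$ and $\nu'$. With probability at least $1-1/\ell$, none of the events $E$ occurs.

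Under $\nu$, with $n=N_k^H(\sigma_{\le t})$,
$$\mathcal L=\tfrac12\|d\|^2+\tfrac12\Delta'^2n-\langle d,\xi^L\rangle-\Delta'\sum_{i\le n}\xi_i^H,$$
where $\xi^L$ and $\xi^H$ are the noises of arm $k$. By (8), with probability at least $1-C/\ell$, their partial sums up to $n_0$ are all at most $C\rho$ in absolute value. Summation by parts then gives $|\langle d,\xi^L\rangle|\le C\rho$ simultaneously for all nonincreasing $d$ with entries in $[0,\Delta']$. In the one-member case the $d_i$ are bounded and predictable, so the supermartingale bound applies directly to the partial sums of $d_i\xi_i^L$. Finally, $(\Delta'^2-\Delta_k^2)n_0\le C$. This proves (11). ∎

### B.2 Proof of Theorem 5.6(a)

Define $\nu$ by $\operatorname{avg}_{J_i}e=B_i$ along every history. Explicitly, $e_i=B_i$ for pointwise arms and $e_i=iB_i-(i-1)B_{i-1}$ for averaged arms. Fix a suboptimal arm $k$.

If $k$ is pointwise, use the single alternative with shift $d_i=(\Delta'-2B_i)_+$. Its mismatch is $B_i+d_i-\Delta'\in[-B_i,B_i]$, so it is admissible. Its shift along $\sigma_{\le t}$ equals $w_k(\sigma_{\le t},\Delta')$.

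If $k$ is averaged, let $M=\lceil\ell/\rho\rceil$. For each nonincreasing sequence $v\in\{0,\Delta'/M,\dots,\Delta'\}^{n_0}$, define an alternative recursively along each history:
$$e_i'=\begin{cases}e_i+v_i-\Delta',&\text{if } i\le n_0\text{ and }\operatorname{avg}_{J_j}v\ge\Delta'-2B_j\text{ for all }j\le i,\\[2pt]-\sum_{j<i}e_j',&\text{otherwise.}\end{cases}$$
In the first case $\operatorname{avg}_{J_i}e'=B_i+\operatorname{avg}_{J_i}v-\Delta'\in[-B_i,B_i]$. In the second case this average is zero. So each alternative is admissible. There are at most $(n_0+1)^M=e^{O(\rho)}$ of them.

Given $\sigma_{\le t}$, round $w_k(\sigma_{\le t},\Delta')$ up to the grid and extend it by zeros. By Lemma A.1(a), the result is one of the sequences $v$. It satisfies (4) for the gap $\Delta'$ along $\sigma_{\le t}$, so the shift of its alternative there is the rounded vector, and that alternative is usable. Rounding increases the squared norm by at most $Cn_0/M\le C\rho$.

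For either type of arm, Lemmas B.1 and A.1(c) now give $D_k(\sigma,\Delta_k)\le C\rho$ outside an event of probability $C/\ell$. Hence, with probability at least $1-C/\ell$,
$$R(\Lambda)\ge F(\sigma;\Delta,[K]\setminus\{k^\star\})-C\rho\ge V-C\rho.$$
Since $R(\Lambda)\ge0$ and $V\le C\ell$, the claim follows. ∎

### B.3 Proof of Theorem 5.6(b)

Here $B_k(n)=U_k(n)/n$. A mismatch that has absolute value at most $B_k(n)$ on the first $n$ queries and vanishes afterwards satisfies (3). This is because $B_k$ is nonincreasing and $U_k$ is nondecreasing.

Give zero mismatch to $k^\star$ and to arms with $n_k=1$; the latter contribute $O(1)$ to $V_{\rm loc}$. For any other arm $k$, put $\bar n=\min\{n_k-1,n_0\}$ and $\beta=B_k(\bar n)$. Give it mismatch $\beta$ on its first $\bar n$ queries and zero afterwards. Since $\bar n<n_k$,
$$\bar n(\Delta_k-2\beta)_+^2<2\ell.\tag{12}$$

For each $1\le n\le\bar n$, consider the alternative with mismatch $\max\{\beta-\Delta',-B_k(n)\}$ on the first $n$ queries and zero afterwards. It satisfies (3), and its shift on those queries is the constant $(\Delta'-\beta-B_k(n))_+$.

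Apply Lemma B.1 at $t=T$, and write $n=N_k^L(\sigma)$ and $n'=N_k^H(\sigma)$. Outside an event of probability $C/\ell$, if $n\le\bar n$ then
$$n\big(\Delta_k-\beta-B_k(n)\big)_+^2+\Delta_k^2n'\ge2\ell-C\rho,\tag{13}$$
where the first term is zero for $n=0$. Set
$$s=\frac n{\bar n},\qquad h=\frac{\Delta_k^2n'}{2\ell},\qquad A_L=\lambda_L\Delta_k\bar n,\qquad A_H=\frac{2\lambda_H\ell}{\Delta_k}.$$
The regret due to arm $k$ is $A_Ls+A_Hh$. For $n\le\bar n$ we have $B_k(n)\ge\beta$, so (12) and (13) give $s+h\ge1-C\rho/\ell$. This inequality is trivial for $s>1$. The arm's regret is therefore at least $\min\{A_L,A_H\}-C\rho$.

By the choice of $n_0$, this minimum is within $O(1)$ of the arm's term in $V_{\rm loc}$. Sum over arms and take expectations. ∎

### B.4 Proof of Theorem 5.7

Let $\varepsilon=c_1\ell^{-1/3}$, with a small constant $c_1$ chosen below, and let $m_0=\lceil\ell^{2/3}\rceil$. Let $\nu_\pm$ be the instances of Section B.3 with $\mu_1=0$ and $\Delta=\Delta_2=1\pm\varepsilon$. We keep the notation of that section.

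**The cheaper fidelity differs between the instances.** Since $B_2(n)=(q-\sqrt q)\ell/n$, we have $n_2=\lceil\ell y(\Delta)/\Delta^2\rceil$, where $y(\Delta)$ is the positive solution of
$$y-\sqrt{2y}=2(q-\sqrt q)\Delta.$$
This function is smooth, with $y(1)=2q$ and $y'(1)>0$. Thus $\bar n=n_2-1$ and
$$A_L-A_H=\lambda_L\ell\,\frac{y(\Delta)-2q}{\Delta}+O(1).$$
So $A_L-A_H\ge c\varepsilon\ell$ under $\nu_+$, and $A_H-A_L\ge c\varepsilon\ell$ under $\nu_-$. In both instances $\bar n$, $A_L$ and $A_H$ are of order $\ell$, and $\beta=\frac12(1-q^{-1/2})+O(\varepsilon)$. In particular, $c\le\beta\le\frac12$ and $0<\Delta-2\beta\le1$.

**Mixing the fidelities is wasteful.** For $0<s\le1$ we have $B_2(n)=\beta/s$, and
$$\Delta-\beta-\beta/s\le\Delta-2\beta-\beta(1-s)\le(\Delta-2\beta)\big(1-\beta(1-s)\big).$$
By (12), the first term of (13) is thus at most $2\ell s(1-\beta(1-s))$. On the high-probability event of Section B.3,
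$$s+h\ge1+\beta s(1-s)-C\rho/\ell\qquad\text{if } s\le1.\tag{14}$$
We work on this event, and use $\rho=o(\ell^{2/3})$.

Under $\nu_+$, suppose $n\ge m_0$. If $s>1$, then $R(\Lambda)\ge A_L$. Otherwise (14) gives
$$R(\Lambda)\ge A_H+A_H\beta s(1-s)+(A_L-A_H)s-C\rho.$$
The second term is at least $cm_0$ when $s\le\frac12$, and the third is at least $c\varepsilon\ell$ when $s\ge\frac12$. In all cases $R(\Lambda)\ge V_{\rm loc}+c\ell^{2/3}$.

Under $\nu_-$, suppose $n'\ge m_0$, so that $h\ge h_0:=\Delta^2m_0/(2\ell)$. Write $R(\Lambda)=A_L(s+h)+(A_H-A_L)h$ and consider three cases.

- If $s\ge1-h_0/2$, then $s+h\ge1+h_0/2$.
- If $\frac12\le s<1-h_0/2$, then (14) gives $s+h\ge1+\beta h_0/4-C\rho/\ell$.
- If $s<\frac12$, then (14) gives $s+h\ge1-C\rho/\ell$ and $h\ge\frac13$.

In each case, again, $R(\Lambda)\ge V_{\rm loc}+c\ell^{2/3}$.

**The policy must choose too early.** Let $A$ be the event that arm 2 reaches $m_0$ low-fidelity queries while it has fewer than $m_0$ high-fidelity queries. On $A$ we have $n\ge m_0$. On $A^c$ we have $n'\ge m_0$, because (14) rules out both counts staying below $m_0$.

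The event $A$ is determined once either count reaches $m_0$ or the run ends. By then arm 2 has been observed at most $2m_0$ times, and each of these observations has means differing by at most $C\varepsilon$ between $\nu_+$ and $\nu_-$. Arm 1 is identical in the two instances. By the chain rule, the KL divergence of the stopped transcripts is at most $Cm_0\varepsilon^2$, with $C$ independent of $c_1$. Choose $c_1$ so that this is at most $\frac12$. Pinsker's inequality then gives
$$P_{\nu_+}(A)+P_{\nu_-}(A^c)\ge\tfrac12.$$

On each instance, $R(\Lambda)\ge V_{\rm loc}-C\rho$ throughout the high-probability event, and its complement lowers the expected excess by $O(1)$. The two expected excesses over $V_{\rm loc}$ therefore sum to at least $(\frac12-C/\ell)\,c\ell^{2/3}-C\rho$. One of them is at least half of this. ∎

## C Evaluating the Program

### C.1 Proof of Corollary 5.2

Since $B_k$ is nonincreasing, the constant vector with entries $(\Delta_k-2B_k(n))_+$ satisfies (4) after $n$ low-fidelity queries. The last constraint and Cauchy–Schwarz show that it has least norm. The low-fidelity information is thus $Q(n)=\frac n2(\Delta_k-2B_k(n))_+^2$, and $Q(n)/n$ is nondecreasing.

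For the upper bound, take each arm with $\lambda_L\Delta_kn_k\le2\lambda_H\ell/\Delta_k$ and query it $n_k$ times at low fidelity. Then query only $k^\star$. The first stage has length $O(\ell)$, so these arms have deficit $O(\log\ell)$. All other suboptimal arms have deficit $\ell$.

For the lower bound, take $t=T$ in the deficit. High-fidelity queries supply information at the same price as the deficit, so an arm with $n$ low-fidelity queries contributes at least
$$\lambda_L\Delta_kn+\frac{2\lambda_H}{\Delta_k}\big(\ell-Q(n)\big)_+$$
to (5). This is at least its term in $V_{\rm loc}$ if $n\ge n_k$, if $n=0$, or if $n_k=\infty$, in which case $Q\equiv0$. Otherwise $Q(n)\le\ell n/(n_k-1)$. The contribution is then at least a convex combination of $\lambda_L\Delta_k(n_k-1)$ and $2\lambda_H\ell/\Delta_k$. ∎

### C.2 Proof of Corollary 5.3

Fix a suboptimal arm $k$ and write $\Delta=\Delta_k$. Let $p(t)$ be the minimum in the statement, which is nonincreasing in $t$, and set $p(T+1)=0$.

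For the lower bound, a query at position $t$ that adds information $\iota$ incurs regret at least $2\Delta p(t)\iota$. A unit of deficit costs at least $2\Delta p(1)$. Put $X_0=0$ and $X_t=D_k(\sigma,\Delta)+I_k(\sigma_{\le t},\Delta)$, so that $X_t\ge\log t$ for $t\ge1$. The arm contributes at least
$$2\Delta\sum_{t=1}^Tp(t)(X_t-X_{t-1})=2\Delta\sum_{t=1}^T\big(p(t)-p(t+1)\big)X_t\ge2\Delta\sum_{t=2}^Tp(t)\log\frac t{t-1}.$$
The last expression equals $2\Delta\sum_{t\le T}p(t)/t+O(1)$.

For the upper bound, let $t_k$ be the first $t\le T$ at which the low-fidelity term attains the minimum $p(t)$. If there is none, never query $k$; its contribution is $2\lambda_H\ell/\Delta$, as required.

Otherwise, reserve for $k$ the positions $t\ge t_k$ with $t\equiv k\pmod K$. Use $(k,L)$ at such a position exactly when the information collected before it is below $\log(t/t_k)$. Fill all unused positions with $(k^\star,L)$. Every action is low fidelity, so both definitions of $s$ give $s=t$.

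Each query of $k$ adds between $\iota_0=\lambda_L\Delta^2/(2\lambda_H)$ and $\Delta^2/2$ to its information. Hence the information at $t\ge t_k$ is at most $\log(t/t_k)+\Delta^2/2$. Let $t'\le t$ be the last reserved position that was skipped, or $t_k$ if there is none. The information at $t$ is at least
$$\log(t'/t_k)+\iota_0\lfloor(t-t')/K\rfloor\ge\log(t/t_k)-C,$$
because $\log(t/t')\le\log(1+t-t')$.

Thus $I_k(\sigma_{\le t},\Delta)=(\log(t/t_k))_++O(1)$ for all $t$, and $D_k(\sigma,\Delta)\le\log t_k+C$. Since $p(t)=\lambda_H/\Delta^2$ for $t<t_k$, the deficit costs at most $2\Delta\sum_{t<t_k}p(t)/t+O(1)$. Each query costs exactly $2\Delta p(t)$ times the information it adds. Summation by parts, as above, shows that the queries cost $2\Delta\sum_{t_k\le t\le T}p(t)/t+O(1)$. Summing over arms completes the proof. ∎
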